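# A SHORT CONVERGENCE PROOF FOR A TWO-STEP ALGORITHM FOR REGULARIZED GENERALIZED MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of convergence for the two-step algorithm of Kazmi, Khan and Shahza, under the monotonicity, continuity, solvability and step-size hypotheses used in their proof. In a finite-dimensional space, the iterates $u_n,w_n$ converge to a point $u^*$, and every cluster point of the set-valued selections $(x_n,y_n,z_n)$ completes $u^*$ to a solution. Their theorem also asserts that the selections converge. We show that this assertion is false, and we recover it either under an additional condition or, with no additional condition, by changing the selection rule.

## 1. Introduction

Since the work of Stampacchia [11], variational inequalities have served as a common language for optimization and equilibrium models. One way to solve them is the auxiliary principle [5], which replaces the problem by a sequence of simpler inequalities. Its convergence was studied by Zhu and Marcotte [14] under cocoercivity, and by Verma [12] and Xia and Ding [13] under partially relaxed monotonicity.

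Bounkhel *et al.* [4], Noor [8] and Pang *et al.* [9] considered such problems over uniformly prox-regular sets, which need not be convex. Kazmi, Khan and Shahza [6] then proposed a two-step algorithm for a regularized generalized mixed variational inequality problem (RGMVIP). They stated two distance estimates [6, Theorem 3.1] and a finite-dimensional convergence theorem [6, Theorem 3.2]. Later, Ansari and Balooee [1, 2] analyzed predictor-corrector methods for related problems and corrected several results in this literature.

The argument in [6] estimates the two steps separately, sums two series, and quotes two results on upper semicontinuous maps. It ends by deducing convergence of a sequence from a convergent subsequence and vanishing consecutive differences. That inference is invalid, as the sequence $\sin\log n$ shows.

Here we treat $u_0,w_0,u_1,w_1,\ldots$ as one sequence. Adding two inequalities gives a single estimate, and applying that estimate at a cluster point gives convergence. The only outside tool is the Bolzano–Weierstrass theorem. We use no series, no semicontinuity theory, no prox-regularity and no selection rule. The estimate itself appears in [6, (3.16) and (3.22)], and its use at a cluster point is the classical Fejér argument [3, Chapter 5]. What we contribute to the proof is the shorter route.

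We keep the constants of [6] and the hypotheses applied in its proof (see Remark 2.1). There is one assertion of [6, Theorem 3.2] that we do not prove, namely convergence of the selections, and Example 3.1 shows that it is false. Corollary 3.1 gives two ways to restore it.

## 2. Preliminaries

Let $H$ be a real Hilbert space and let $CB(H)$ be the family of its nonempty closed bounded subsets, with the Hausdorff metric $M$. Thus $\operatorname{dist}(x,D)\le M(C,D)$ whenever $x\in C$. Let $K\subset H$ be nonempty and closed, let $r\in(0,\infty]$, and put $\kappa=1/(2r)$. In [6], $K$ is also uniformly $r$-prox-regular, which we shall not need.

The data are maps $F:H^3\to\mathbb R$, $N:H^2\to H$, $b:H^2\to\mathbb R$ and $T,A,B:H\to CB(H)$. Put $S(u)=T(u)\times A(u)\times B(u)$. For a triple $s=(x,y,z)$, write $F(s,v,u)$ for $F(x,v,u)$ and $N(s)$ for $N(y,z)$, and set

$$\theta(s,u,v)=\langle N(s),v-u\rangle+b(v,u)-b(u,u).$$

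A *solution* of RGMVIP is a pair $(u,s)$, with $u\in K$ and $s\in S(u)$, such that

$$F(s,v,u)+\theta(s,u,v)+\kappa\|v-u\|^2\ge0\qquad\forall v\in K.\tag{2.1}$$

**Definition 2.1.** Let $\alpha,\mu>0$. The conditions in (i)–(iii) are required for all $u,p,q\in K$, $s\in S(u)$ and $s'\in S(p)$.

(i) $F$ is *regularized $\alpha$-partially relaxed strongly $\theta$-pseudomonotone* if
$$F(s,q,u)+\theta(s,u,q)+\kappa\|q-u\|^2\ge0$$
implies
$$F(s',u,p)-\theta(s,u,q)+\kappa\|q-u\|^2\le\alpha\|q-p\|^2.$$

(ii) $N$ is *$\mu$-partially relaxed strongly mixed monotone* if
$$\langle N(s')-N(s),q-u\rangle\ge-\mu\|q-p\|^2.$$

(iii) $b$ is *skew-symmetric* if
$$b(u,u)-b(u,q)-b(q,u)+b(q,q)\ge0.$$

(iv) $T$ is *$M$-continuous* if $u_n\to u$ implies $M(T(u_n),T(u))\to0$.

**Remark 2.1.** (1) Conditions (i)–(iii) are those applied in [6, (3.10)–(3.14)]. The printed definitions in [6] differ from them in three places. They have $+b(u,u)$ in $\theta$, they have $y_2\in A(u)$ for $y_2\in A(v)$ in mixed monotonicity, and they have what is here $\|p-u\|^2$ in place of both occurrences of $\|q-u\|^2$ in (i). We treat these as misprints. The last makes no difference when $r=\infty$. When $r<\infty$, reading it literally makes [6, Theorem 3.1] false (Example 3.2).

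(2) The function $b$ is differentiable in [6]. We need only that it is finite and continuous.

(3) As in [6], the existence of a solution and of the iterates is assumed.

## 3. Main results

We first write the algorithm of [6] as a single recursion.

**Iterative Algorithm 3.1.** Fix $\rho,\beta>0$, and let $\lambda_k=\beta$ for even $k$ and $\lambda_k=\rho$ for odd $k$. Start from $p_0\in K$. Given $p_k$, select $s_k\in S(p_k)$ and find $p_{k+1}\in K$ such that, for all $v\in K$,

$$F(s_k,v,p_k)+\theta(s_k,p_{k+1},v)+\kappa\|v-p_k\|^2\ge\lambda_k^{-1}\langle p_k-p_{k+1},v-p_{k+1}\rangle.\tag{3.1}$$

In the notation of [6],

$$u_n=p_{2n},\qquad w_n=p_{2n+1},\qquad (x_n,y_n,z_n)=s_{2n},\qquad(\xi_n,\eta_n,\gamma_n)=s_{2n+1},$$

and (3.1) is [6, (3.4)] for even $k$ and [6, (3.2)] for odd $k$. Following Nadler [7], the authors of [6] also impose

$$\|x_{n+1}-x_n\|\le\Big(1+\frac1{n+1}\Big)M\big(T(u_{n+1}),T(u_n)\big)\tag{3.2}$$

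and the analogous bounds on the other five selections. We call these bounds the *Nadler rule*. Our two theorems hold with or without it.

**Theorem 3.1.** *Assume (i)–(iii) of Definition 2.1 and $0<\rho,\beta<\frac1{2(\alpha+\mu)}$. Put*

$$c(\lambda)=\frac{1-2\lambda(\alpha+\mu)}{1+\lambda/r},$$

*so that $c(\rho),c(\beta)>0$. Then, for every solution $(u,s)$ and every $k\ge0$,*

$$\|p_{k+1}-u\|^2+c(\lambda_k)\|p_{k+1}-p_k\|^2\le\|p_k-u\|^2.\tag{3.3}$$

*In particular, the estimates of [6, Theorem 3.1] hold:*

$$\begin{aligned}\|u_{n+1}-u\|^2&\le\|u_n-u\|^2-c(\rho)\|u_{n+1}-w_n\|^2&&(n\ge0),\\ \|w_n-u\|^2&\le\|w_{n-1}-u\|^2-c(\beta)\|w_n-u_n\|^2&&(n\ge1).\end{aligned}$$

*Proof.* Write $p,q,s',\lambda$ for $p_k,p_{k+1},s_k,\lambda_k$, and let $D=\|p-u\|^2-\|q-u\|^2$. The premise of (i) is (2.1) at $v=q$, so

$$F(s',u,p)+\kappa\|p-u\|^2\le\theta(s,u,q)+\alpha\|q-p\|^2+\kappa D.$$

Adding (ii) and (iii) gives

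$$\theta(s',q,u)\le-\theta(s,u,q)+\mu\|q-p\|^2.$$

The two left sides add up to the left side of (3.1) at $v=u$. Therefore

$$\|q-p\|^2-D=2\langle p-q,u-q\rangle\le2\lambda(\alpha+\mu)\|q-p\|^2+\frac\lambda r D,$$

which is (3.3). The other two estimates follow because, by (3.3), $\|p_k-u\|$ is non-increasing. $\square$

**Theorem 3.2.** *In addition to the hypotheses of Theorem 3.1, suppose that $H$ is finite dimensional, that $F,N,b$ are continuous, that $T,A,B$ are $M$-continuous, and that RGMVIP has a solution. Then $\{u_n\}$ and $\{w_n\}$ converge to a common point $u^*\in K$. Moreover, $\{s_k\}$ is bounded, and $(u^*,s^*)$ is a solution for every cluster point $s^*$ of $\{s_k\}$.*

*Proof.* Apply (3.3) at a solution $(u,s)$. The sequence $\|p_k-u\|$ is non-increasing, hence convergent. So $\{p_k\}$ is bounded and, by (3.3) again, $p_{k+1}-p_k\to0$.

Let $J$ be any infinite set of indices along which $p_k$ converges, say to $u^*\in K$. By $M$-continuity, $\operatorname{dist}(s_k,S(u^*))\to0$ along $J$. Since $S(u^*)$ is compact, $\{s_k\}_{k\in J}$ is bounded and its cluster points lie in $S(u^*)$. Let $s^*$ be one of them. For fixed $v\in K$, pass to the limit in (3.1) along indices in $J$ for which $s_k\to s^*$. Both $p_k$ and $p_{k+1}$ tend to $u^*$, so we obtain (2.1) for $(u^*,s^*)$.

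Thus (3.3) also applies at $u^*$. The sequence $\|p_k-u^*\|$ is non-increasing and tends to $0$ along $J$, so $p_k\to u^*$. We may now take $J$ to be the set of all indices, which proves the assertions about $\{s_k\}$. $\square$

This completes the convergence proof. The rest of the section concerns the statement of [6], beginning with its further claim that $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge. In the next example they diverge for *every* choice of selections obeying the Nadler rule. The construction adapts a known family of rotating arcs with no continuous selection; see "Family of sets with no section" in [10].

**Example 3.1.** Let $H=K=\mathbb C$, regarded as the Euclidean plane, and take

$$r=\infty,\quad F=0,\quad N=0,\quad b(v,u)=\langle v,u\rangle,\quad\alpha=\mu=\tfrac18,\quad\rho=\beta=1.$$

Conditions (i)–(iii) hold for any $T,A,B$, also in the form printed in [6]. The solutions are the pairs $(0,s)$ with $s\in S(0)$, and (3.1) says that $p_{k+1}=p_k/2$. Starting from $u_0=1$, we get $u_n=4^{-n}$.

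For $t\ge1$, consider the arc

$$C(t)=\{e^{i(\log t+\phi)}:\ t^{-1/2}\le\phi\le2\pi-t^{-1/2}\}.$$

Let $T(0)$ be the unit circle, let $T(u)=C\big(1+\big|\log_4|u|\big|\big)$ for $u\ne0$, and let $A=B=T$. We have

$$M(C(t),C(t'))\le|\log t-\log t'|+|t^{-1/2}-t'^{-1/2}|,\qquad M(C(t),T(0))\le t^{-1/2}.$$

Hence $T$ is $M$-continuous, and all hypotheses of Theorem 3.2 hold. The Nadler rule can be satisfied by choosing nearest points.

Since $T(u_n)=C(n+1)$, any selection obeying (3.2) has $|x_{n+1}-x_n|=O(1/n)$. Suppose that it converges. Then $x_n=e^{i\psi_n}$, where $\{\psi_n\}$ is a convergent real sequence with increments $O(1/n)$. The numbers $\tau_n=\log(n+1)-\psi_n$ tend to infinity with increments $O(1/n)$, so they cross infinitely many multiples of $2\pi$. Consequently, for some constant $L$,

$$\operatorname{dist}(\tau_n,2\pi\mathbb Z)\le L/n\quad\text{for infinitely many }n.$$

But $x_n\in C(n+1)$ means that this distance is at least $(n+1)^{-1/2}$, a contradiction. The same argument applies to $y_n$ and $z_n$.

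Because Theorem 3.2 allows arbitrary selections, we are free to replace the Nadler rule. Suppose that $H$ is finite dimensional, write $S_k=S(p_k)$, and use $M$ also for the Hausdorff metric over $H^3$. For $0\le j\le k$, let $m(j,k)$ be the least integer $m\ge0$ such that

$$M(S_i,S_l)\le2^{-j}\quad\text{whenever }m\le i,l\le k.$$

Then $m(0,k)\le\dots\le m(k,k)\le k$. The *chain rule* chooses $s_k$ as follows. Starting from the origin of $H^3$, move successively to a nearest point of each of the sets $S_{m(0,k)},\dots,S_{m(k,k)},S_k$, and let $s_k$ be the last point reached. Ties are broken lexicographically in fixed coordinates. This rule uses only $p_0,\dots,p_k$.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.2, all five sequences $\{u_n\},\{w_n\},\{x_n\},\{y_n\},\{z_n\}$ converge, and their limits form a solution, in each of the following cases.*

*(a) The Nadler rule is used and, for each $R\in\{T,A,B\}$, either $R(u^*)$ is finite or $\sum_nM(R(u_{n+1}),R(u_n))<\infty$.*

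*(b) The chain rule is used.*

*Proof.* By Theorem 3.2, it suffices to show that the selections converge.

(a) It is enough to treat $x_n$. If the series for $T$ converges, then (3.2) makes $\{x_n\}$ a Cauchy sequence. In any case, $x_{n+1}-x_n\to0$ and $\operatorname{dist}(x_n,T(u^*))\to0$. If $T(u^*)$ is finite, its point nearest to $x_n$ is therefore eventually constant, and $x_n$ converges to that point.

(b) Since $p_k\to u^*$, the sequence $\{S_k\}$ is Cauchy for $M$. For each $j$, the integers $m(j,k)$ are thus bounded in $k$. They are also non-decreasing in $k$, so they are eventually constant. Hence the point $a_j$ reached in $S_{m(j,k)}$ is independent of $k$ for large $k$. The subsequent moves have lengths at most $2^{-j},\dots,2^{-k}$, so $\|s_k-a_j\|\le2^{1-j}$ for all large $k$. As $j$ is arbitrary, $\{s_k\}$ is Cauchy. $\square$

Finally, we justify the reading of (i) adopted in Remark 2.1.

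**Example 3.2.** Let $H=\mathbb R$ and $K=\{0,3,4\}$, which is uniformly $r$-prox-regular for $r=\frac12$. Take

$$N=0,\quad T=A=B\equiv\{0\},\quad\alpha=\tfrac49,\quad\mu=\tfrac1{20},\quad\rho=\beta=1.$$

Let $b(v,u)=f(v)=\frac43v(4-v)$ and $F(x,v,u)=G(v,u)-|v-u|^2$. Here $G$ is any continuous function with $G(0,3)=4$, $G(3,0)=-4$, and $G=0$ elsewhere on $K\times K$. Conditions (ii) and (iii) hold. With $\|p-u\|^2$ in place of $\|q-u\|^2$, condition (i) says that

$$G(q,u)+f(q)-f(u)+|p-u|^2-|q-u|^2\ge0\ \Longrightarrow\ G(u,p)+f(u)-f(q)\le\tfrac49|q-p|^2.$$

Now $G(u,p)+f(u)$ equals $4$ for $(u,p)=(0,3),(3,3),(3,4)$ and vanishes otherwise. The conclusion can therefore fail only for these three pairs, and only when $q=4$. In those cases the left side of the premise is $-7$, $-5$ and $-4$, respectively, so the implication holds.

The point $u=0$ gives a solution, since $G(v,0)+f(v)=0$ on $K$. The sequence $3,4,4,\ldots$ satisfies (3.1), since $G(v,3)+f(v)\ge4-v$ and $G(v,4)+f(v)\ge0$ on $K$. Yet $|u_1-u|=4>3=|u_0-u|$, contrary to [6, (3.6)].
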